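\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\IH}{\mathcal{I}_H}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\tU}{\tilde U}
\newcommand{\ud}{\underline d}
\newcommand{\umu}{\underline\mu}
\newcommand{\bmu}{\bar\mu}
\newcommand{\CNL}{C_{\mathrm{NL}}}
\newcommand{\vm}{v_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Synchronization for the nudged Gray--Scott system]{A short proof of corrected synchronization estimates for the nudged Gray--Scott system}
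\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nudging reconstructs a solution of the Gray--Scott system from its averages over coarse cells. Randrianasolo stated two exponential synchronization estimates for this method, one for the differential equations and one for a semi-implicit finite-volume scheme. Both are false as printed. We give explicit counterexamples and short proofs of corrected versions. Like the original argument, ours assumes uniform bounds on the reference solution and on the nudged intermediate species. (i) If both gains are large enough and the observation cells are small enough, the continuous error decays at the announced rate, with the larger gain replaced by essentially the smaller one. (ii) On nested grids, and with a stricter resolution constant, the discrete error decays exponentially under the original time-step bound, and at the rate in (i) if that bound is divided by three. In both estimates the dissipation terms carry an exponential weight. The proofs merge the linear reaction and the feedback into one self-adjoint operator with at most four eigenvalues.
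\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain tiled by squares of side $H$. We want to recover, from averages over these squares, a solution of the \emph{Gray--Scott system}
\begin{equation}\label{eq:gs}
\left\{
\begin{aligned}
\partial_t u&=d_u\Delta u-uv^2+F(1-u),\\
\partial_t v&=d_v\Delta v+uv^2-(F+k)v,
\end{aligned}
\right.
\end{equation}
with no-flux boundary conditions and positive constants $d_u,d_v,F,k$. The system describes an autocatalytic reaction \cite{GS} and is a standard model of pattern formation \cite{Pearson}. The nudging method of Azouani, Olson, and Titi \cite{AOT} runs a second copy $(\tu,\tv)$ of the system and pulls its cell averages toward the observed ones, with gains $\mu_u,\mu_v\ge0$. Synchronization means that the error $z=(e,f)\coloneqq(\tu-u,\tv-v)$ tends to zero.

Feedback by cell averages was analyzed for a scalar reaction-diffusion equation by Azouani and Titi \cite{AT}. An abstract continuous-time theory, with unspecified thresholds and a time-integrability assumption on the reference solution, is given in \cite{DHPZ}. Fully discrete schemes with implicit feedback are studied for the Navier--Stokes equations in \cite{IMT,LRZ}.

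The closest work is that of Randrianasolo \cite{R}, who treats \eqref{eq:gs} and a finite-volume scheme with explicit feedback. Suppose that, at all times,
\begin{equation}\label{eq:bounds}
|u|\le1,\qquad |v|\le\vm,\qquad|\tv|\le\vm\qquad\text{a.e. in }D,
\end{equation}
where $\vm>0$, and set
\[
\ud\coloneqq\min\{d_u,d_v\},\quad \bmu\coloneqq\max\{\mu_u,\mu_v\},\quad \Lambda\coloneqq F+k+\bmu,\quad \CNL\coloneqq2(\vm^2+2\vm).
\]
Let $\gamma_0$ be a constant in the interpolation inequality for cell averages; its value is left open in \cite[Lemma 3.2]{R}. Under the conditions $\ud>\frac14\bmu\gamma_0H^2$ and $\bmu>\CNL-F$, Theorem~4.5 of \cite{R} asserts the $L^2$-estimate
\begin{equation}\label{eq:printed}
\|z(t)\|^2+\big(\ud-\tfrac14\bmu\gamma_0H^2\big)\int_0^t\|\nabla z\|^2\dd s\le\e^{-2(F+\bmu-\CNL)t}\|z(0)\|^2 .
\end{equation}
Theorem~4.7 of \cite{R} asserts the discrete analogue, with the same rate, whenever
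\begin{equation}\label{eq:step}
\eta_0\coloneqq1-\Delta t\,\big(\tfrac12\Lambda+\CNL\big)\ge0 .
\end{equation}
There the integral becomes $2\Delta t\sum_{n\le m}\|\nabla z^n\|^2$, and $\eta_0\sum_{n\le m}\|z^n-z^{n-1}\|^2$ is added on the left.

Our aim is a short proof of these two main results. \emph{They cannot be proved as printed, because both are false.} We prove them with the following four changes, each prompted by a counterexample in Section~\ref{sec:examples}.
\begin{enumerate}
\item The integral and the sums receive an exponential weight.
\item In the two conditions and in \eqref{eq:printed}, $\bmu$ is replaced by
\[
\umu\coloneqq\min\{\mu_u,\mu_v+k\}\le\bmu .
\]
For equal gains nothing changes. In general, $\umu>\CNL-F$ is exactly the pair of conditions imposed inside the proofs in \cite{R}.
\item We take $\gamma_0\ge4/\pi^2$ in the continuous case, which is optimal, and $\gamma_0\ge1$ in the discrete case, which we do not claim to be optimal. All these values are valid interpolation constants.
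\item Under \eqref{eq:step} alone, we obtain the discrete rate $\min\{F+\umu-\CNL,\frac14\CNL\}$. The full rate $F+\umu-\CNL$ holds if the bound on $\Delta t$ is divided by three.
\end{enumerate}
The bounds \eqref{eq:bounds} are a hypothesis here, as they are in \cite[Lemma 4.6]{R}, where $\CNL$ is defined.\footnote{That lemma puts squares on the $L^\infty$-norms, but its constant $\CNL$ corresponds to \eqref{eq:bounds}. It also assumes a bound on $\tu$, which we do not need.} They do not follow from the same bounds on the initial data; see Example~\ref{ex:bounds}. We neither use nor discuss the mesh-refinement result \cite[Theorem 4.1]{R}.

The proofs in \cite{R} estimate the linear reaction, the feedback, and the cubic term separately. The discrete proof splits the cubic term into four more pieces and carries two free Young parameters. We instead bound the cubic term once, by its Lipschitz constant, and merge the other two terms into an operator $B$ with at most four eigenvalues. In continuous time, what remains is the orthogonality argument of \cite[Section 2]{AT}, and we claim no novelty for it. In discrete time, what remains is one inequality for $B$, Lemma~\ref{lem:key}, which is the main simplification. It adapts the familiar cocoercivity estimate for gradient steps to an indefinite operator, within the classical energy method for two-level schemes \cite{SVG}. No result of \cite{R} is used.

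Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:algo} describes the grids and the nudged problems. The two theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains the counterexamples, on which the proofs do not depend, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional settings and notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, for scalar and vector fields alike. Let $\VV\coloneqq H^1(D)^2$, with duality pairing $\langle\cdot,\cdot\rangle$. We drop the zero-mean constraint of \cite{R}, since no nonzero concentration satisfies it. For $U=(u,v)$ and $\phi=(\phi_1,\phi_2)$, put
\begin{gather*}
a(U,\phi)\coloneqq d_u(\nabla u,\nabla\phi_1)+d_v(\nabla v,\nabla\phi_2),\qquad M\coloneqq\operatorname{diag}(\mu_u,\mu_v),\\
R(U)\coloneqq\big(-uv^2+F(1-u),\;uv^2-(F+k)v\big).
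\end{gather*}
Note that $a(\phi,\phi)\ge\ud\|\nabla\phi\|^2$.

\subsection{Weak formulation}
Let $\mathcal W$ be the space of all $U$ such that $U\in L^2(0,T;\VV)$ and $\partial_tU\in L^2(0,T;\VV')$ for every $T>0$. By the Lions--Magenes lemma \cite[Chapter III, Lemma 1.2]{Temam}, every $U\in\mathcal W$ is continuous in time with values in $L^2$, and $\|U\|^2$ is locally absolutely continuous with derivative $2\langle\partial_tU,U\rangle$.

\begin{definition}
A weak solution of \eqref{eq:gs} is a function $U=(u,v)\in\mathcal W$ such that, for a.e.\ $t>0$,
\begin{equation}\label{eq:weak}
\langle\partial_tU,\phi\rangle+a(U,\phi)=(R(U),\phi)\qquad\text{for all }\phi\in\VV .
\end{equation}
\end{definition}

\section{The data assimilation algorithm}\label{sec:algo}

\subsection{Finite volume discretization}
Let $\IH$ replace a function by its average on each square of side $H$. It is an orthogonal projection in $L^2$, and so is $Q\coloneqq\mathrm{Id}-\IH$.

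For the scheme, $D$ carries a uniform Cartesian mesh of side $h$, and $\VV_h$ is the space of pairs of functions that are constant on its cells. The scheme of \cite{R} treats $\IH\phi$ as a fine-grid function, so we take the grids to be nested: each coarse square consists of $J\times J$ cells, where $J=H/h\in\mathbb N$. For cellwise constant functions, products of gradients, including those in $a$ and in $\|\nabla\phi\|^2$, stand for the two-point flux form
\[
(\nabla\phi,\nabla\psi)\coloneqq\sum_{K|L}(\phi_K-\phi_L)\cdot(\psi_K-\psi_L).
\]
The sum runs over the interior faces $K|L$ of the mesh.

\begin{lemma}\label{lem:poincare}
We have $\|Q\phi\|^2\le\pi^{-2}H^2\|\nabla\phi\|^2$ for $\phi\in\VV$, and $\|Q\phi\|^2\le\frac18H^2\|\nabla\phi\|^2$ for $\phi\in\VV_h$.
\end{lemma}

\begin{proof}
It suffices to treat one coarse square $(0,H)^2$, since faces between coarse squares only increase the right-hand side. The functions $\cos(p\pi x_1/H)\cos(q\pi x_2/H)$, $p,q\ge0$, form an orthogonal eigenbasis of the Neumann Laplacian. The operator $Q$ removes the constant mode, and the other eigenvalues are at least $\pi^2/H^2$. Sampled at the cell centers, the same functions with $p,q<J$ form an orthogonal eigenbasis of the discrete Neumann Laplacian \cite{Strang}, with eigenvalues $4h^{-2}\big(\sin^2\frac{p\pi}{2J}+\sin^2\frac{q\pi}{2J}\big)$. If $J\ge2$, concavity gives $\sin\frac\pi{2J}\ge\sqrt2/J$, so the nonzero eigenvalues are at least $8/H^2$. If $J=1$, then $Q\phi=0$.
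\end{proof}

\subsection{Continuous data assimilation}
Given a weak solution $U$, a nudged solution is a function $\tU=(\tu,\tv)\in\mathcal W$ such that, for a.e.\ $t>0$,
\begin{equation}\label{eq:nudged}
\langle\partial_t\tU,\phi\rangle+a(\tU,\phi)=\big(R(\tU)+M\IH(U-\tU),\phi\big)\qquad\text{for all }\phi\in\VV .
\end{equation}

\subsection{Discrete data assimilation}
In vector notation, Algorithms 3.1 and 3.2 of \cite{R} read as follows. Each step requires only the solution of positive definite linear systems.

\begin{algo}\label{algo}
Start from $U^0,\tU^0\in\VV_h$. For $n\ge1$, define $U^n,\tU^n\in\VV_h$ by requiring, for all $\phi\in\VV_h$,
\begin{align*}
(U^n-U^{n-1},\phi)+\Delta t\,a(U^n,\phi)&=\Delta t\,\big(R(U^{n-1}),\phi\big),\\
(\tU^n-\tU^{n-1},\phi)+\Delta t\,a(\tU^n,\phi)&=\Delta t\,\big(R(\tU^{n-1})+M\IH(U^{n-1}-\tU^{n-1}),\phi\big).
\end{align*}
\end{algo}

\section{Main results}\label{sec:main}

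Both theorems assume the resolution and gain conditions
\begin{equation}\label{eq:cond}
\theta\coloneqq\ud-\tfrac14\umu\gamma_0H^2\ge0,\qquad \gamma\coloneqq F+\umu-\CNL>0 .
\end{equation}
In both settings, the error $z=(e,f)=\tU-U$ is driven by $R(\tU)-R(U)-M\IH z=N-Bz$, where
\[
N\coloneqq(-g,g),\qquad g\coloneqq\tu\tv^2-uv^2,\qquad B\coloneqq\operatorname{diag}(F,F+k)+M\IH .
\]
The operator $B$ acts as $\operatorname{diag}(F+\mu_u,F+k+\mu_v)$ on the range of $\IH$, and as $\operatorname{diag}(F,F+k)$ on its orthogonal complement, the range of $Q$. Hence $B$ is self-adjoint, and its eigenvalues lie in
\begin{equation}\label{eq:spec}
[F+\umu,\Lambda]\ \text{ on the range of }\IH,\qquad[F,\Lambda]\ \text{ on the range of }Q .
\end{equation}

\subsection{Synchronization at the continuous level}

\begin{theorem}\label{thm:cont}
Let $U$ and $\tU$ solve \eqref{eq:weak} and \eqref{eq:nudged} and obey the bounds \eqref{eq:bounds}. Suppose that \eqref{eq:cond} holds with $\gamma_0\ge4/\pi^2$. Then, for all $t>0$,
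\[
\|z(t)\|^2+2\theta\int_0^t\e^{-2\gamma(t-s)}\|\nabla z(s)\|^2\dd s\le\e^{-2\gamma t}\|z(0)\|^2 .
\]
\end{theorem}

One bound on the cubic term serves for both theorems.

\begin{lemma}\label{lem:lip}
Under \eqref{eq:bounds}, $\|N\|\le\frac34\CNL\|z\|$.
\end{lemma}

\begin{proof}
Since $g=\tv^2e+u(\tv+v)f$, we have $|N|=\sqrt2\,|g|\le\sqrt2\,(\vm^2+2\vm)|z|\le\frac34\CNL|z|$ pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By \eqref{eq:spec} and Lemma~\ref{lem:poincare},
\[
(Bz,z)\ge(F+\umu)\|z\|^2-\umu\|Qz\|^2\ge(F+\umu)\|z\|^2-\tfrac14\umu\gamma_0H^2\|\nabla z\|^2 .
\]
The difference of \eqref{eq:nudged} and \eqref{eq:weak}, tested with $z$, is $\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2+a(z,z)+(Bz,z)=(N,z)$. With Lemma~\ref{lem:lip}, this gives
\[
\frac{\mathrm d}{\mathrm dt}\|z\|^2+2\gamma\|z\|^2+2\theta\|\nabla z\|^2\le0 .
\]
Multiply by $\e^{2\gamma t}$ and integrate.
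\end{proof}

\subsection{Synchronization at the discrete level}

\begin{theorem}\label{thm:disc}
Let the iterates of Algorithm~\ref{algo}, on nested grids, obey the bounds \eqref{eq:bounds}, and put $z^n\coloneqq\tU^n-U^n$. Suppose that \eqref{eq:cond} holds with $\gamma_0\ge1$. Let $\delta\in(0,\gamma]$ satisfy
\[
\eta\coloneqq1-\Delta t\,\big(\tfrac12\Lambda+\tfrac34\CNL+\delta\big)\ge0 .
\]
Then, for all $m\ge1$,
\[
\|z^m\|^2+\sum_{n=1}^m\e^{-2\delta\Delta t(m-n+1)}\Big(\eta\|z^n-z^{n-1}\|^2+2\Delta t\,\theta\|\nabla z^n\|^2\Big)\le\e^{-2\delta\Delta t\,m}\|z^0\|^2 .
\]
In particular:
\begin{enumerate}
\item[(i)] under the original restriction \eqref{eq:step}, one may take $\delta=\min\{\gamma,\frac14\CNL\}$, and then $\eta\ge\eta_0$;
\item[(ii)] if $\Delta t\le2/(3\Lambda)$, for instance if $3\Delta t$ satisfies \eqref{eq:step}, one may take $\delta=\gamma$.
\end{enumerate}
\end{theorem}

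Because $B$ is treated explicitly, it is paired with the error at two different time levels. The next lemma bounds this pairing from below.

\begin{lemma}\label{lem:key}
For $0\le\sigma\le F+\umu$ and all $z,w\in L^2(D)^2$,
\[
2(Bz,w)\ge\sigma\big(\|z\|^2+\|w\|^2\big)-\big(\tfrac12\Lambda+\sigma\big)\|w-z\|^2-4\umu\|Qw\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:spec}, the eigenvalues $\lambda$ of $S\coloneqq B-\sigma\,\mathrm{Id}$ lie in $[0,\Lambda]$ on the range of $\IH$, and in $[-\umu,\Lambda]$ on the range of $Q$. Since $\umu\le\Lambda$, the number $\lambda-\lambda^2/\Lambda$ is at least $0$ in the first case and at least $-2\umu$ in the second. Young's inequality therefore gives
\begin{align*}
2(Sz,w)=2(Sw,w)-2(w-z,Sw)&\ge2\Big((Sw,w)-\tfrac1\Lambda\|Sw\|^2\Big)-\tfrac12\Lambda\|w-z\|^2\\
&\ge-4\umu\|Qw\|^2-\tfrac12\Lambda\|w-z\|^2 .
\end{align*}
Now add the identity $2\sigma(z,w)=\sigma\big(\|z\|^2+\|w\|^2-\|w-z\|^2\big)$.
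\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Write $z=z^{n-1}$ and $w=z^n$, and evaluate $N$ at step $n-1$. The difference of the two equations in Algorithm~\ref{algo}, tested with $2w$, is
\[
\|w\|^2-\|z\|^2+\|w-z\|^2+2\Delta t\,a(w,w)+2\Delta t\,(Bz,w)=2\Delta t\,(N,w).
\]
Apply Lemma~\ref{lem:key} with $\sigma=\frac34\CNL+\delta\le F+\umu$. By Lemma~\ref{lem:poincare}, $4\umu\|Qw\|^2\le\frac12\umu\gamma_0H^2\|\nabla w\|^2$. By Lemma~\ref{lem:lip}, $2(N,w)\le\frac34\CNL(\|z\|^2+\|w\|^2)$. Hence
\[
(1+\delta\Delta t)\|w\|^2+G_n\le(1-\delta\Delta t)\|z\|^2,\qquad G_n\coloneqq\eta\|w-z\|^2+2\Delta t\,\theta\|\nabla w\|^2\ge0 .
\]
Since $\eta\ge0$, we have $\delta\Delta t<1$. Divide by $1-\delta\Delta t$ and use $\frac{1+x}{1-x}\ge\e^{2x}$ for $0\le x<1$ to get
\[
\e^{2\delta\Delta t}\|z^n\|^2+G_n\le\|z^{n-1}\|^2 .
\]
After multiplication by $\e^{-2\delta\Delta t(m-n+1)}$, the sum over $n=1,\dots,m$ telescopes to the estimate. Finally, (i) holds because $\frac34\CNL+\delta\le\CNL$ for that $\delta$, and (ii) holds because $\frac34\CNL+\gamma\le\Lambda$.
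\end{proof}

\section{Counterexamples}\label{sec:examples}

We now test the printed statements on exact solutions. Throughout, $D=(0,1)^2$, $1/H\in\mathbb N$, $F=k=\frac1{16}$, and $d_u=d_v=d$.

In the first three examples the gains are equal, $\mu_u=\mu_v=\mu$, so the printed rate is $\gamma$. We take $v=\tv=0$ and $u=1-\frac12\e^{-Ft}$, or $u^n=1-\frac12(1-F\Delta t)^n$ for the scheme under \eqref{eq:step}. Then \eqref{eq:bounds} holds for every $\vm>0$, and $e=\tu-u$ obeys $\partial_te=d\Delta e-Fe-\mu\IH e$ or its discretization. Since $\IH\cos(\pi x_1/H)=0$, these two equations have the respective solutions
\begin{equation}\label{eq:modes}
e(t,x)=\tfrac12\e^{-(F+\pi^2d/H^2)t}\cos(\pi x_1/H),\qquad e^n=\tfrac12\big(1-\Delta t\,(F+\mu)\big)^n .
\end{equation}
In both cases $|e|\le1-u\le\frac12$, so that $0\le\tu\le1$ as well.

\begin{example}[The weights]
Take any parameters that satisfy the printed conditions. For the first solution in \eqref{eq:modes}, the integral in \eqref{eq:printed} increases to a positive limit, while the right-hand side tends to zero. For the second, with $\eta_0>0$, the left-hand side of the printed discrete estimate is at least $\eta_0\|z^1-z^0\|^2>0$ for every $m$. So Theorems 4.5 and 4.7 of \cite{R} both fail, whatever the value of $\gamma_0$.
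\end{example}

The next three examples contradict the printed bound on $\|z\|^2$ alone, so inserting the weights is not enough.

\begin{example}[The constant $\gamma_0$]
Let $\gamma_0<4/\pi^2$. Choose $d$ with $\frac14\mu\gamma_0H^2<d<\mu H^2/\pi^2$, and then $\vm$ so small that $\CNL<\mu-\pi^2d/H^2$. The printed conditions hold, but the first solution in \eqref{eq:modes} decays at the rate $F+\pi^2d/H^2<\gamma$. Thus the constant $4/\pi^2$ in Theorem~\ref{thm:cont} cannot be lowered.
\end{example}

\begin{example}[The time step]
Fix $\vm$ and $\gamma_0$, take equality in \eqref{eq:step}, and let $\mu\to\infty$, with $H$ small enough for the resolution condition. The second solution in \eqref{eq:modes} is multiplied at each step by $-1+\Delta t\,(k+2\CNL)$. The modulus of this factor tends to $1$, whereas $\e^{-\gamma\Delta t}\to\e^{-2}$. So the rate $\gamma$ cannot hold on the whole range \eqref{eq:step}. The true rate here tends to $k+2\CNL$; like the rate in Theorem~\ref{thm:disc}(i), it stays bounded as the gain grows.
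\end{example}

\begin{example}[The gains]
Let $\mu_v=0$ and $\vm=\frac14$. The constant states
\[
U=\Big(\frac12,\frac14\Big),\qquad\tU=\Big(\frac{F+\mu_u/2}{F+\mu_u},0\Big)
\]
are stationary for \eqref{eq:weak}, \eqref{eq:nudged}, and Algorithm~\ref{algo}. The printed conditions hold for large $\mu_u$ and small $H$ and $\Delta t$, yet the error never decreases. A lower bound on $\bmu$ therefore does not imply synchronization.
\end{example}

\begin{example}[The bounds]\label{ex:bounds}
Lemma~4.3 of \cite{R} asserts that the nudged scheme preserves the rectangle $[0,1]\times[0,\vm]$. However, for the constant data $U^0=\tU^0=(1,\vm)$ with $\vm>F+k$, one step gives
\[
\tv^1=\vm+\Delta t\,\vm(\vm-F-k)>\vm .
\]
So $\vm$ has to be read as a bound along the trajectories, as in \eqref{eq:bounds}.
\end{example}

\begin{remark}\label{rem:clip}
The hypothesis on $\tv$ can be removed by truncating the nonlinearity, a standard device in observer design \cite{GHO}. In the nudged equations, replace $\tu\tv^2$ by $\tu\hat v^2$, where $\hat v$ is the point of $[-\vm,\vm]$ nearest to $\tv$. Then $g=\hat v^2e+u(\hat v+v)(\hat v-v)$ and $|\hat v-v|\le|f|$. For this modified method, Lemma~\ref{lem:lip} and both theorems need only the first two bounds in \eqref{eq:bounds}.
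\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the bounds \eqref{eq:bounds}, and with the four changes listed in the introduction, both synchronization estimates of \cite{R} follow from a cellwise Poincar\'e inequality, a Lipschitz bound, and the location of four eigenvalues. We leave two questions open. The first is the least admissible $\gamma_0$ in Theorem~\ref{thm:disc}. The second is to find explicit conditions on the data that guarantee the bound on $\tv$ without the truncation of Remark~\ref{rem:clip}.

\end{document}
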